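\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{modelA}{Model A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ps}{{p^*}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hp}{\widehat p_n}
\newcommand{\op}{o_{\P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\AIC}{AIC}
\DeclareMathOperator{\BIC}{BIC}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
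\DeclareMathOperator{\Cov}{Cov}

\title{Sharp conditions for estimating the number of principal components in high-dimensional multivariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the AIC and the BIC for the number of significant principal components of the angular measure, when the dimension $d_n$ and the number $k_n$ of extremes satisfy $d_n/k_n\to c\in(0,\infty)$. In a directional model, Butsch and Fasen-Hartmann proved consistency under a finite fourth moment, for a fixed number of spikes of size $o(d_n^{1/2})$ and, for the AIC, with $o(d_n)$ candidate dimensions. We assume only a finite variance and that the sum of the spikes is $o(d_n)$. Under the gap condition, and apart from countably many transcendental $c$, the AIC is consistent if and only if the variables generating the angle have tails $o(t^{-2-2/m_c})$, for an explicit integer $m_c\ge2$. A third moment always suffices. The BIC needs no tail condition, and we determine its threshold. For $c\neq1$ both criteria may be minimized over all dimensions. This rests on an inequality for the Mar\v cenko--Pastur law, which also removes the restriction on the candidates in ordinary high-dimensional PCA.
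\end{abstract}

\section{Introduction}

Only a small part of a sample is extreme. The number $k_n$ of observations that carry information on extremal dependence is therefore often of the same order as the dimension $d_n$, and some dimension reduction is needed. Principal component analysis (PCA) was adapted to this purpose by Cooley and Thibaud \cite{CT} and Drees and Sabourin \cite{DS}; see \cite{CSW} for a survey. For a regularly varying vector $X$, the law of $X/\|X\|$ given $\|X\|>t$ converges as $t\to\infty$ to the angular measure, and PCA is applied to its covariance matrix. One then has to decide how many components to keep.

Butsch and Fasen-Hartmann \cite{BF} proposed an AIC and a BIC for this decision. Their high-dimensional theory concerns the \emph{directional model}
\[
X=Z\,\frac{\Gamma^{1/2}V}{\|\Gamma^{1/2}V\|}.
\]
Here $Z$ is a Fr\'echet radius and $V$ has i.i.d.\ coordinates. The matrix $\Gamma$ is spiked in the sense of Johnstone \cite{J}: it has $\ps$ eigenvalues $\xi_{n,1}\ge\dots\ge\xi_{n,\ps}>1$, and the others equal $1$. Let $d_n/k_n\to c$. By \cite[Theorems 4.2 and 4.7]{BF} the AIC is consistent for $\ps$ under a gap condition on $\xi_{n,\ps}$. By \cite[Theorems 4.4 and 4.8]{BF} the BIC is consistent if $\xi_{n,\ps}/\log d_n\to\infty$. These theorems assume that $V_1$ is symmetric with $\E V_1^4<\infty$, that $\ps$ is fixed, that $\Gamma$ is block diagonal and that $\xi_{n,1}=o(d_n^{1/2})$. The AIC is minimized over only $q_n=o(d_n)$ candidates. The later paper \cite{BF2} treats a different target, the number of extremal directions.

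The criteria and the gap condition come from the work of Bai, Choi and Fujikoshi \cite{BCF} on ordinary sample covariance matrices. So do the restriction $q_n=o(d_n)$ and the question whether it is needed. Other penalties are studied in \cite{CMC,DMW,HZGZ,HHI}. In particular, Hu, Zhang, Guo and Zhu \cite[Theorem 5]{HZGZ} allow $o(k_n^{1/4})$ spikes under a fourth moment and $o(k_n^{1/3})$ spikes for Gaussian data, again with $o(d_n)$ candidates.

For $\Gamma=I$ the Gram matrix of the angles is a sample correlation matrix. Its extreme eigenvalues under an infinite fourth moment were studied by Heiny and Mikosch \cite{HM}, by Lin, Pan, Zhao and Zhou \cite{LPZZ}, and by Li, Lin, Liu, Xie and Zhao \cite{LLLXZ}, who established staircase phase transitions. Our tail condition reflects such a staircase, and we claim no novelty for this phenomenon in the unspiked case. We need it for the eigenvalues that follow a growing number of true spikes, and we prove that version directly.

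In this paper we keep the criteria of \cite{BF} and assume only that $V_1$ is centered with finite variance and that $\sum_{i\le\ps}\xi_{n,i}=o(d_n)$. The eigenvectors of $\Gamma$ are arbitrary, and $\ps$ may grow at any rate $o(d_n)$. Our results are the following.
\begin{enumerate}[(i)]
\item Under the gap condition the AIC is consistent if $t^{2+2/m_c}\,\P(|V_1|>t)\to0$, where $m_c\ge2$ is an explicit integer. Apart from countably many $c$, this condition is also necessary (Theorem \ref{th:aic}). The bound $o(d_n)$ on the spikes cannot be replaced by $O(d_n)$ (Example \ref{ex}).
\item For $c\ne1$ no restriction on the candidates is needed. The reason is an inequality for the Mar\v cenko--Pastur law (Proposition \ref{pr:mp}), which to our knowledge is new. It gives the same conclusion in ordinary PCA, with $o(d_n)$ spikes (Corollary \ref{co}).
\item The BIC needs no tail condition, and its threshold is $\xi_{n,\ps}\sim\min(c,1)\log d_n$ (Theorem \ref{th:bic}).
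\end{enumerate}
The proofs in \cite{BF} compare the angles with the unnormalized vectors in spectral norm. Without a fourth moment this comparison breaks down. We instead treat the few observations with a large coordinate as a low-rank perturbation of the others.

\subsection*{Structure of the paper}
Section \ref{s2} introduces the model and describes the empirical eigenvalues. Section \ref{s3} contains the results on the information criteria, and Section \ref{s4} concludes. All proofs are in Appendices \ref{sA} and \ref{sB}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\lambda_i(A)$ for the $i$-th largest eigenvalue, $\preceq$ for the positive semidefinite order and $e_j$ for the unit vectors. The orthogonal projection onto a subspace $E$ is $\Pi_E$; for an index set $J$, $\Pi_J$ is the coordinate projection. ``Whp'' means with probability tending to one, and $C$ is a constant that may change from line to line. We often drop the index $n$, and we put
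\[
N=\min(d_n,k_n),\qquad M=\max(d_n,k_n),\qquad y=\min(c,1/c)=\lim N/M .
\]
The Mar\v cenko--Pastur law $F_y$ has density $\sqrt{(b-x)(x-a)}/(2\pi yx)$ on $(a,b)$, where $a=(1-\sqrt y)^2$ and $b=(1+\sqrt y)^2$. Its mean is $1$ and its quantile function is $F_y^\leftarrow$. Finally,
\[
h(x)=x-1-\log x,\qquad \varphi_c(\xi)=\xi\Big(1+\frac c{\xi-1}\Big).
\]
These functions increase strictly on $[1,\infty)$ and $[1+\sqrt c,\infty)$, respectively.

\section{Asymptotic behavior of the empirical eigenvalues}\label{s2}

The criteria depend on the bulk of the empirical eigenvalues and on the two eigenvalues with indices $\ps$ and $\ps+1$. Section \ref{s21} collects what follows from a finite variance, and Section \ref{s22} shows where the tails matter. The proofs are in Appendix \ref{sA}.

\subsection{Directional model with finite variance}\label{s21}

\begin{modelA}\leavevmode
\begin{enumerate}
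\item[(A1)] The variables $V_1,V_2,\dots$ are i.i.d.\ with mean $0$ and variance $1$, and $Z$ is an independent standard Fr\'echet variable. With $V^{(n)}=(V_1,\dots,V_{d_n})^\top$, we observe $n$ independent copies of
\[
X^{(n)}=Z\,\Theta^{(n)},\qquad \Theta^{(n)}=\Gamma^{1/2}V^{(n)}/\|\Gamma^{1/2}V^{(n)}\|,
\]
where $\Theta^{(n)}=e_1$ if $V^{(n)}=0$.
\item[(A2)] The deterministic symmetric matrix $\Gamma=\Gamma^{(n)}$ has eigenvalues
\[
\xi_{n,1}\ge\dots\ge\xi_{n,\ps}>1=\xi_{n,\ps+1}=\dots=\xi_{n,d_n},
\]
where $\ps=p_n^*\ge1$ and $\sum_{i\le\ps}\xi_{n,i}=o(d_n)$.
\item[(A3)] We have $k_n\to\infty$, $k_n/n\to0$ and $d_n/k_n\to c\in(0,\infty)$.
\end{enumerate}
\end{modelA}

The vector $X^{(n)}$ is regularly varying with spectral vector $\Theta^{(n)}$. The matrix $\Sigma^{(n)}=\Cov(\Theta^{(n)})$ inherits the spikes of $\Gamma$ in the following sense.

\begin{lemma}\label{le:pop}
Under Model A, $\max_{i\le d_n}|d_n\lambda_i(\Sigma^{(n)})/\xi_{n,i}-1|\to0$.
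\end{lemma}

Let $\Theta_1,\dots,\Theta_{k_n}$ be the angles of the $k_n$ observations of largest norm, and let $\bar\Theta$ be their mean. The empirical eigenvalues $\hl_1\ge\dots\ge\hl_{d_n}$ are those of
\[
\widehat\Sigma^{(n)}=\frac1{k_n}\sum_{i=1}^{k_n}(\Theta_i-\bar\Theta)(\Theta_i-\bar\Theta)^\top .
\]
We also use $\ell_i=N\hl_i$. Since the angles are unit vectors, $\sum_i\ell_i\le N$.

\begin{theorem}\label{th:bulk}
Assume Model A.
\begin{enumerate}[(a)]
\item The empirical distribution of $\ell_1,\dots,\ell_{N-1}$ converges weakly to $F_y$, in probability.
\item If $c\neq1$, then $N^{-1}\sum_{i=\ps+1}^{N-1}\log\ell_i\ge\int\log x\,dF_y(x)-\op(1)$.
\item We have $d_n\hl_{\ps+1}=\op(\log d_n)$ and $d_n\hl_\ps=(1+\op(1))\,\xi_{n,\ps}+\op(\log d_n)$.
\end{enumerate}
\end{theorem}

\subsection{Directional model under tail conditions}\label{s22}

For $m\in\N$ consider the condition
\[
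\lim_{t\to\infty}t^{2+2/m}\,\P(|V_1|>t)=0.\tag{$\mathrm T_m$}
\]
It becomes weaker as $m$ grows. Whenever we show that it is necessary, we exclude sequences of dimensions that skip whole scales, by assuming
\begin{equation}\label{reg}
\sup_n d_{n+1}/d_n<\infty .
\end{equation}

\begin{theorem}\label{th:edge}
Assume Model A, and fix $m\in\N$ and $\xi>1+\sqrt c$.
\begin{enumerate}[(a)]
\item If $(\mathrm T_{m+1})$ holds and $\xi_{n,\ps}\ge\xi$ for large $n$, then $d_n\hl_\ps\ge\varphi_c(\xi)-\op(1)$.
\item If $(\mathrm T_{m+1})$ holds and $\xi\ge1+(m-1)c$, then $d_n\hl_{\ps+1}\le\varphi_c(\xi)+\op(1)$. If also $\xi_{n,\ps}\le\xi$ for large $n$, the same bound holds for $d_n\hl_\ps$.
\item Suppose that $(\mathrm T_m)$ fails, \eqref{reg} holds and $\xi\le1+(m-1)c$. Let $p_\xi=\#\{i:\xi_{n,i}\ge\xi\}$. Then for all $\nu\in\N$ and $\eps>0$,
\[
\limsup_{n\to\infty}\P\big(d_n\hl_{p_\xi+\nu}>\varphi_c(\xi)-\eps\big)>0 .
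\]
\end{enumerate}
\end{theorem}

\begin{remark}
A coordinate $V_j$ much larger than $\sqrt{d_n}$ turns the angle towards $\pm e_j$. If $(\mathrm T_m)$ fails, this can happen to $m$ of the extremes with the same $j$. Together they imitate a spike of size $1+(m-1)c$. For the staircase behavior without true spikes we refer to \cite{LLLXZ}.
\end{remark}

\section{Information criteria for the number of principal components}\label{s3}

We treat $d_n\le k_n$ and $d_n>k_n$ together. The proofs are in Appendix \ref{sB}.

\begin{definition}\label{def}
For $\gamma>0$ and $0\le p\le N-2$ let
\[
\IC_\gamma(p)=\sum_{i=1}^p\log\hl_i+(N-1-p)\log\Big(\frac1{N-1-p}\sum_{i=p+1}^{N-1}\hl_i\Big)+\gamma\,\frac{(p+1)(2N-p)}M ,
\]
with value $+\infty$ if a logarithm is undefined. Put $\AIC=\IC_1$ and $\BIC=\IC_{(\log M)/2}$. The estimator $\hp$ is a minimizer of the criterion over $0\le p\le q_n$. The criterion is \emph{weakly consistent} if $\P(\hp=\ps)\to1$.
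\end{definition}

Up to terms free of $p$, these are the criteria $\AIC^\circ,\BIC^\circ$ of \cite{BF} if $d_n<k_n$, and $\AIC^*,\BIC^*$ if $d_n>k_n$. If $p=0$ is excluded, as in \cite{BF}, the results below are unchanged, except that the statements on underestimation need $\ps\ge2$. On the candidates we assume only
\begin{equation}\label{cand}
\ps<q_n\le N-2,\qquad\text{and}\quad\limsup_{n\to\infty} q_n/N<1\ \text{ if }c=1 .
\end{equation}

\subsection{Consistency of the AIC}

From $\log(1+v)>v-v^2/2$ we get
\begin{equation}\label{hv}
h\big((1+v)^2\big)<2v^2,\qquad v>0 .
\end{equation}
Hence the solution $x^*>1$ of $h(x^*)=2y$ exceeds $(1+\sqrt y)^2=\varphi_c(1+\sqrt c)/\max(c,1)$. We can therefore define $\xi_c^*>1+\sqrt c$ and $m_c\ge2$ by
\[
\frac{\varphi_c(\xi^*_c)}{\max(c,1)}=x^*,\qquad m_c=\min\{m\in\N:\ 1+(m-1)c\ge\xi_c^*\}.
\]
The gap conditions of \cite{BCF,BF}, for $c<1$ and for $c>1$, both take the form
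\begin{equation}\label{gap}
\liminf_{n\to\infty}\xi_{n,\ps}>\xi_c^* .
\end{equation}
We call $c$ \emph{exceptional} if $1+(m_c-1)c=\xi_c^*$. The following is our main result.

\begin{theorem}\label{th:aic}
Assume Model A and \eqref{cand}, and let $\hp$ minimize the $\AIC$.
\begin{enumerate}[(a)]
\item If \eqref{gap} and $(\mathrm T_{m_c})$ hold, then the $\AIC$ is weakly consistent.
\item Suppose that $(\mathrm T_{m_c})$ fails, \eqref{reg} holds and $c$ is not exceptional. If \eqref{gap} holds or $\ps$ is bounded, then $\limsup_n\P(\hp>\ps)>0$.
\item If $(\mathrm T_{m_c})$ holds and $\limsup_n\xi_{n,\ps}<\xi_c^*$, then $\P(\hp<\ps)\to1$.
\end{enumerate}
In particular, under \eqref{reg} and \eqref{gap} and for non-exceptional $c$, the $\AIC$ is weakly consistent if and only if $t^{2+2/m_c}\,\P(|V_1|>t)\to0$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[(a)]
\item Since $m_c\ge2$, a finite third moment always implies $(\mathrm T_{m_c})$. For the ratios simulated in \cite{BF} the constants are as follows, with $\xi_c^*$ rounded.
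\[
\begin{array}{c|cccccc}
c&0.25&0.5&0.75&1.5&2&3\\\hline
\xi_c^*&1.79&2.24&2.64&3.27&3.49&3.86\\
m_c&5&4&4&3&3&2\\
2+2/m_c&12/5&5/2&5/2&8/3&8/3&3
\end{array}
\]
\item No algebraic $c$ is exceptional. Otherwise $x^*$ and $\log x^*=x^*-1-2y\neq0$ would both be algebraic, contrary to Lindemann's theorem. For each value of $m_c$, the exceptional points of $(0,1)$ and of $(1,\infty)$ are thus zeros of a nonzero analytic function. So there are at most countably many.
\item A smaller penalty weakens the gap condition, as observed in \cite{CMC,HZGZ}. If $q_n=o(d_n)$ and $\gamma>h((1+\sqrt y)^2)/(2y)$ is fixed, Theorem \ref{th:aic} holds for $\IC_\gamma$ with $x^*$ defined by $h(x^*)=2\gamma y$. The proof is the same, and Lemma \ref{le:sel}(a) is not needed. With a suitable $\gamma$, a third moment therefore suffices whenever $\liminf_n\xi_{n,\ps}>1+\sqrt c$.
\end{enumerate}
\end{remark}

Let $x(u)=F_y^\leftarrow(u)$ and $\bar x(u)=u^{-1}\int_0^ux(v)\,dv$. For a candidate $p\sim(1-u)N$ with $0<u<1$, the quantity $(\AIC(p)-\AIC(\ps))/N$ converges to
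\[
G_y(u)=\int_u^1\log x(v)\,dv+u\log\bar x(u)+y(1-u^2).
\]
This function extends continuously to $[0,1]$, and $G_y(1)=0$. It is not monotone in general; for instance $G_1(0)=0$. So large candidates cannot be excluded by comparing neighboring dimensions. They are excluded by the next result.

\begin{proposition}\label{pr:mp}
For all $0<y\le1$ and $0<u<1$ we have $G_y(u)>0$. If $y<1$, then also $G_y(0)>0$.
\end{proposition}

The proposition applies equally to data that are not normalized.

\begin{corollary}\label{co}
Let the $\hl_i$ be the eigenvalues of the sample covariance matrix of $k_n$ independent copies of $\Gamma^{1/2}V^{(n)}$, where $\E V_1^4<\infty$ and $d_n/k_n\to c\in(0,\infty)$. Let $\Gamma$ be as in (A2), with the bound on $\sum_{i\le\ps}\xi_{n,i}$ replaced by $\ps=o(d_n)$. Under \eqref{cand} and \eqref{gap} the $\AIC$ is weakly consistent.
\end{corollary}

In the directional model, by contrast, the size of the spikes must be restricted.

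\begin{example}\label{ex}
Assume (A1) and (A3) with $V_1$ standard normal and $\Gamma=\diag(\beta d_n,1,\dots,1)$, so that $\ps=1$. If the constant $\beta$ is large enough, then $\AIC(2)<\AIC(1)$ whp. Hence $o(d_n)$ cannot be replaced by $O(d_n)$ in (A2).
\end{example}

\subsection{Consistency of the BIC}

By Theorem \ref{th:bulk}(c), the eigenvalues created by heavy tails are too small to overcome a logarithmic penalty.

\begin{theorem}\label{th:bic}
Assume Model A and \eqref{cand}, and let $\hp$ minimize the $\BIC$. Then $\P(\hp\le\ps)\to1$, and the following holds.
\begin{enumerate}[(a)]
\item If $\liminf_n\xi_{n,\ps}/\log d_n>\min(c,1)$, then the $\BIC$ is weakly consistent.
\item If $\limsup_n\xi_{n,\ps}/\log d_n<\min(c,1)$, then $\P(\hp<\ps)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case where $\xi_{n,\ps}/\log d_n$ has a finite positive limit was left open in \cite{BF}. For ordinary PCA with $c<1$ and a finite fourth moment, the constant $c$ appears in \cite{HZGZ}; see also \cite{DMW,HHI}.
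\end{remark}

\section{Conclusion}\label{s4}

In the directional model the BIC needs only a finite variance. The AIC needs a tail exponent $2+2/m_c\in(2,3]$, and this exponent is exact. Both criteria tolerate $o(d_n)$ spikes of total size $o(d_n)$ in arbitrary directions. For $c\neq1$ the user does not have to choose a number of candidates.

We have not settled the boundary cases. These are equality in the gap condition or in the BIC threshold, the necessity of $(\mathrm T_{m_c})$ at exceptional $c$, and $q_n\sim N$ when $c=1$. As in \cite{BF}, the radius is independent of the angle, the non-spiked eigenvalues of $\Gamma$ are equal, and $c\in\{0,\infty\}$ is not covered.

\appendix
\section{Proofs of Section \ref{s2}}\label{sA}

We use standard eigenvalue inequalities \cite{HJ} and concentration inequalities \cite{BLM} by name. As noted in \cite{BF}, the extremes are selected by the radii alone. So we may take $\Theta_1,\dots,\Theta_k$ to be generated by independent copies $v_1,\dots,v_k$ of $V^{(n)}$. Put
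\[
\rho_i=\frac d{v_i^\top\Gamma v_i}\in(0,\infty],\qquad w_i=\sqrt d\,\Gamma^{-1/2}\Theta_i,\qquad T=\frac1k\sum_{i=1}^k(w_i-\bar w)(w_i-\bar w)^\top,
\]
where $\bar w$ is the mean of the $w_i$. Let $\cV$ and $W$ be the $d\times k$ matrices with columns $v_i$ and $w_i$. Then $\|w_i\|^2\le d$, and $w_i=\sqrt{\rho_i}\,v_i$ unless $v_i=0$. Moreover
\begin{equation}\label{rep}
d\hl_i=\lambda_i(\Gamma^{1/2}T\Gamma^{1/2})=\lambda_i(T^{1/2}\Gamma T^{1/2}),
\end{equation}
which for fixed $T$ is monotone in $\Gamma$. By Hoeffding's inequality, for each $\eps>0$ there are $K,\kappa>0$ with
\begin{equation}\label{hoef}
\P\Big(\sum_{j\le d}V_j^2\,\mathbf 1\{|V_j|\le K\}<(1-\eps)d\Big)\le e^{-\kappa d}.
\end{equation}
In particular $\P(\rho_1>2)$ is exponentially small, and whp no $v_i$ vanishes.

\subsection{Proofs of Lemma \ref{le:pop} and Theorem \ref{th:bulk}}

\begin{lemma}\label{le:w}
We have $\E|\rho_1^{-1}-1|\to0$ and $\sup_{\|u\|=1}\E(u^\top(w_1-v_1))^2\to0$. The variables $(u^\top w_1)^2$ are uniformly integrable over all $n$ and all unit vectors $u$.
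\end{lemma}

\begin{proof}
By the law of large numbers in $L^1$ and (A2),
\[
\E|\rho_1^{-1}-1|\le\E\big|\|v_1\|^2/d-1\big|+\tr(\Gamma-I)/d\to0 .
\]
Split each $V_j$ into a bounded centered part and a centered part of arbitrarily small variance. The first parts contribute to $u^\top v_1$ a term with uniformly bounded fourth moment. Hence the variables $(u^\top v_1)^2$ are uniformly integrable.

On $\{\rho_1\le2\}$ we have $(u^\top(w_1-v_1))^2=(\sqrt{\rho_1}-1)^2(u^\top v_1)^2$, and the first factor is bounded and $\op(1)$. On the exponentially unlikely event $\{\rho_1>2\}$ we have $\|w_1-v_1\|^2\le4d$. This proves the second claim, and the third follows from it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:pop}]
Lemma \ref{le:w} gives
\begin{equation}\label{iso}
\|\E w_1\|\to0,\qquad\|\E w_1w_1^\top-I\|\to0 .
\end{equation}
So $d\Sigma^{(n)}=\Gamma^{1/2}\Cov(w_1)\Gamma^{1/2}$ lies between $(1-o(1))\Gamma$ and $(1+o(1))\Gamma$.
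\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bulk}]
(a) Since $dk=NM$, the $\ell_i$ are the squared singular values of $M^{-1/2}\Gamma^{1/2}W(I-\mathbf 1\mathbf 1^\top/k)$. This matrix differs from $M^{-1/2}W$ by rank at most $\ps+1=o(N)$. By Lemma \ref{le:w}, the squared Frobenius norm of $M^{-1/2}(W-\cV)$ is $\op(N)$. Neither perturbation changes the limiting distribution of the singular values, by interlacing and the Hoffman--Wielandt inequality. For $M^{-1/2}\cV$ the claim is the Mar\v cenko--Pastur theorem, which needs only a finite variance \cite[Theorem 3.6]{BS}.

(b) Let $s_N$ be the $N$-th singular value of $\cV$. Tikhomirov \cite{Ti} proved that $s_N/\sqrt M\to1-\sqrt y$ for i.i.d.\ entries with mean $0$ and variance $1$, if $y<1$. We have $\cV^\top\cV\succeq s_N^2\Pi$ for a projection $\Pi$ of rank $N$. Let $\rho_{(1)}\le\dots\le\rho_{(k)}$ be the ordered $\rho_i$. For $1\le l<N$, \eqref{rep}, rank-one interlacing and Poincar\'e's separation theorem give
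\[
M\ell_{N-l}\ge\lambda_{N-l+1}(W^\top W)\ge s_N^2\,\lambda_{N-l+1}\big(\Pi\diag(\rho_1,\dots,\rho_k)\Pi\big)\ge s_N^2\,\rho_{(l)} .
\]
Fix a small $\eta>0$. Since $\log\rho\ge-|\rho^{-1}-1|$, Lemma \ref{le:w} shows that the indices $i\ge(1-\eta)N$ contribute at least $2\eta\log(1-\sqrt y)-\op(1)$ to the normalized sum. By (a), the indices $i\le\eta N$ contribute a nonnegative amount whp, and the others contribute $\int_\eta^{1-\eta}\log F_y^\leftarrow+\op(1)$. Let $\eta\downarrow0$.

(c) The matrix Chernoff bound \cite[Theorem 1.1]{Tr} concerns a sum $S$ of independent positive semidefinite $d\times d$ matrices of norm at most $L_0$. If $\|\E S\|\le\mu$, it gives $\P(\|S\|\ge t)\le d(e\mu/t)^{t/L_0}$ for $t\ge e\mu$. Apply it to $S=WW^\top/k\succeq T$ with $L_0=d/k$, $\mu=2$ and $t=\eps\log d$. This yields $\|T\|=\op(\log d)$.

Let $u$ be a unit eigenvector of $\Gamma$ for $\xi_{n,\ps}$. By \eqref{rep} and Weyl's inequality,
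\[
d\hl_{\ps+1}\le\|T\|,\qquad d\hl_\ps\le\|T\|+\xi_{n,\ps}\,u^\top Tu .
\]
The weak law for uniformly integrable arrays gives $u^\top Tu\le1+\op(1)$.

Conversely, $d\hl_\ps\ge\xi_{n,\ps}\lambda_\ps(U^\top TU)$, where the columns of $U\in\R^{d\times\ps}$ are orthonormal eigenvectors for the spikes. For unit $z\in\R^\ps$ and $K>0$,
\[
z^\top U^\top TUz\ge\frac1k\sum_{i=1}^k\min\{(z^\top U^\top w_i)^2,K^2\}-\|U^\top\bar w\|^2 .
\]
By \eqref{iso}, $\E\|U^\top\bar w\|^2\le o(1)+2\ps/k\to0$. By symmetrization and contraction, the expected supremum over $z$ of the deviation of the average from its mean is at most $CK\sqrt{\ps/k}\to0$. By Lemma \ref{le:w}, this mean exceeds $1-\eps$ for all $z$ once $K$ and $n$ are large. Thus $\lambda_\ps(U^\top TU)\ge1-\op(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:edge}}

Write $\bar F(t)=\P(|V_1|>t)$. Call a sequence $\tau=\tau_n\to\infty$ \emph{admissible} if
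\[
\tau^2\log d=o(d)\qquad\text{and}\qquad d\bar F(\tau)\to0 .
\]
If some condition $(\mathrm T_m)$ holds, then $\tau=d^\beta$ is admissible for $\beta<1/2$ close to $1/2$, and even $d\bar F(\tau)=O(d^{-\kappa})$ for some $\kappa>0$.

Given an admissible $\tau$, we use the usual resampling decomposition. Let $H$ have entries $\cV_{ji}\mathbf 1\{|\cV_{ji}|>\tau\}$. Let $L$ arise from $\cV$ by replacing each entry of modulus above $\tau$ with an independent draw from the law of $V_1$ given $|V_1|\le\tau$. Then $L$ has i.i.d.\ entries and is independent of $H$. The next two lemmas also hold along subsequences. By conditioning, they hold for random families independent of $L$ that obey deterministic bounds of the stated kind.

\begin{lemma}\label{le:univ}
Let $\tau$ be admissible, and let $\mathcal G$ be a $d\times k$ matrix of independent standard normal variables. Let $\mathcal F_n$ be a deterministic family of $e^{o(d)}$ pairs $(A,B)\in\R^{d\times d}\times\R^{k\times k}$ with uniformly bounded norms. Then
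\[
\max_{(A,B)\in\mathcal F_n}\big|\,\|ALB\|-\E\|A\mathcal GB\|\,\big|=\op(\sqrt k).
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$. Form $Y$ by setting the entries of $L$ of modulus above $K$ to zero and then standardizing. For a large fixed $K$ and all large $n$, we have $|Y_{11}|\le4K$ and $\E(L_{11}-Y_{11})^2\le\eps^2$.

By Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}, a $d\times k$ matrix with independent centered entries of variance at most $\sigma^2$ and modulus at most $L_0$ has expected norm at most $C(\sigma\sqrt{d+k}+L_0\sqrt{\log(d+k)})$. We apply this to $L-\E L-Y$. Since $\E V_1=0$, the Cauchy--Schwarz inequality gives $|\E L_{11}|\le2\bar F(\tau)^{1/2}$, so that $\|\E L\|=o(\sqrt k)$. Altogether,
\[
\E\|L-Y\|\le(C\eps+o(1))\sqrt k .
\]

Next we use the edge universality theorem of Brailovskaya and van Handel \cite[Section 2.2.1]{BrvH}. Let $S$ be a sum of independent centered symmetric $D\times D$ matrices of norm at most $L_0$, and let $S'$ be centered Gaussian with the same covariance. Then
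\[
\big|\E\|S\|-\E\|S'\|\big|\le C\big(\sigma_*(\log D)^{1/2}+L_0^{1/3}\sigma^{2/3}(\log D)^{2/3}+L_0\log D\big),
\]
where $\sigma^2=\|\E S^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\E(u^\top Sv)^2$. For the symmetric dilation of $AYB=\sum_{j,i}Y_{ji}Ae_je_i^\top B$ we have $L_0,\sigma_*=O(1)$ and $\sigma=O(\sqrt k)$. Hence $\E\|AYB\|=\E\|A\mathcal GB\|+o(\sqrt k)$ uniformly on $\mathcal F_n$.

Finally, $\|AYB\|$ is a convex Lipschitz function of bounded independent variables. By Talagrand's inequality it deviates from its mean by more than $\eps\sqrt k$ with probability at most $Ce^{-\kappa k}$, where $\kappa>0$ does not depend on $n$ or $(A,B)$. Take a union bound and let $\eps\downarrow0$.
\end{proof}

An $r_1\times r_2$ standard Gaussian matrix has expected norm at most $\sqrt{r_1}+\sqrt{r_2}$. So for projections $\Pi_1,\Pi_2$ of ranks $r_1,r_2$ that are independent of $L$,
\begin{equation}\label{sub}
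\|\Pi_1L\Pi_2\|\le\sqrt{r_1}+\sqrt{r_2}+\op(\sqrt k).
\end{equation}
For a projection $Q$ in $\R^k$ put $S_Q=LQL^\top/k$. For $\xi>1+\sqrt c$ put
\[
\theta(\xi)=\varphi_c(\xi)(1-1/\xi)=\xi-1+c .
\]
The next lemma locates outliers by the familiar resolvent criterion (see \cite{BGN}). What we need is its uniformity.

\begin{lemma}\label{le:out}
Let $\tau$ be admissible and $\xi>1+\sqrt c$. Let $\mathcal E_n$ be a deterministic family of nonzero subspaces of $\R^d$ with maximal dimension $o(d)$. Let $\mathcal Q_n$ be a deterministic family of projections in $\R^k$ with maximal corank $o(d)$. If both families have $e^{o(d)}$ members, then
\[
\max_{E\in\mathcal E_n,\,Q\in\mathcal Q_n}\ \max_{i\le\dim E}\big|\lambda_i(S_Q+\theta(\xi)\Pi_E)-\varphi_c(\xi)\big|=\op(1).
\]
\end{lemma}

\begin{proof}
All limits in this proof are in probability, uniformly over $Q\in\mathcal Q_n$, $E\in\mathcal E_n$ and unit vectors $u\in E$.

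Fix $\zeta>1+\sqrt c$ and let $A_u=I+(\sqrt\zeta-1)uu^\top$. The matrix $A_u\mathcal GQ\mathcal G^\top A_u$ is Wishart with $k-o(k)$ degrees of freedom and a single spike $\zeta$. The law of its spectrum depends on $(u,Q)$ only through the rank of $Q$. Its largest eigenvalue divided by $k$ tends to $\varphi_c(\zeta)$, by Baik and Silverstein \cite{BaS}. Gaussian concentration then gives $\E\|A_u\mathcal GQ\|/\sqrt k\to\varphi_c(\zeta)^{1/2}$. The unit spheres of the spaces $E$ have $\eps$-nets of total size $e^{o(d)}$, and $\|A_uLQ\|$ is $C\|L\|$-Lipschitz in $u$. So Lemma \ref{le:univ} and \eqref{sub} give
\begin{equation}\label{one}
\lambda_1(A_uS_QA_u)\to\varphi_c(\zeta).
\end{equation}

Now fix $\xi'>1+\sqrt c$ and put $x'=\varphi_c(\xi')$. By \eqref{sub}, whp $\|S_Q\|\le\|L\|^2/k<x'$ for all $Q$. Since $A_u^{-2}=I-(1-1/\zeta)uu^\top$, we then have
\[
\lambda_1(A_uS_QA_u)<x'\iff x'(1-1/\zeta)\,u^\top(x'I-S_Q)^{-1}u<1 .
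\]
By \eqref{one}, whp this holds if $\zeta<\xi'$ and fails if $\zeta>\xi'$. Therefore $u^\top(x'I-S_Q)^{-1}u\to1/\theta(\xi')$.

By Sylvester's law of inertia, the number of eigenvalues of $S_Q+\theta(\xi)\Pi_E$ above $x'$ equals the number of eigenvalues of $\theta(\xi)\Pi_E(x'I-S_Q)^{-1}\Pi_E$ above $1$. Whp this number is $\dim E$ if $\xi'<\xi$, and $0$ if $\xi'>\xi$. Let $\xi'$ tend to $\xi$ from both sides.
\end{proof}

From now on $\xi$ is as in Theorem \ref{th:edge}, $x=\varphi_c(\xi)$ and $\theta=\theta(\xi)$. For a projection $\Pi$ let $\Gamma_\Pi=I+(\xi-1)\Pi$. Then
\[
\Gamma_\Pi^{1/2}T\Gamma_\Pi^{1/2}-xI=\Gamma_\Pi^{1/2}(T+\theta\Pi-xI)\Gamma_\Pi^{1/2},
\]
and Ostrowski's theorem gives
\begin{equation}\label{ost}
\lambda_i(T^{1/2}\Gamma_\Pi T^{1/2})-x=\omega_i\big(\lambda_i(T+\theta\Pi)-x\big)\quad\text{for some }\omega_i\in[1,\xi].
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:edge}(a)]
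Let $\tau$ be admissible. Choose $\eps_n\to0$ with $\P(|\rho_1-1|>\eps_n)\to0$, and put
\[
\mathcal I=\{i\le k:\ He_i=0,\ |\rho_i-1|\le\eps_n\}.
\]
Then $\E|\mathcal I^c|=o(k)$, so whp $|\mathcal I^c|\le r_n$ for some deterministic $r_n=o(k)$. Let $Q$ project onto the vectors that are supported on $\mathcal I$ and have sum zero. Whp $Q$ belongs to a deterministic family of $\sum_{j\le r_n}\binom kj=e^{o(d)}$ projections of corank at most $r_n+1$.

We have $\|WQ-LQ\|\le\eps_n\|L\|$. Also, $WQW^\top$ is the scatter matrix of $(w_i)_{i\in\mathcal I}$ about their own mean, which is dominated by their scatter matrix about $\bar w$. Hence
\begin{equation}\label{low}
T\succeq S_Q+\frac1k\sum_{i\notin\mathcal I}(w_i-\bar w)(w_i-\bar w)^\top-\op(1)I .
\end{equation}
So far we have used only the admissibility of $\tau$. Let $\Pi$ project onto the span of the eigenvectors of the spikes. Lemma \ref{le:out} and \eqref{low} give $\lambda_\ps(T+\theta\Pi)\ge x-\op(1)$. Since $\Gamma\succeq\Gamma_\Pi$, the claim follows from \eqref{rep} and \eqref{ost}.
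\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}(b)]
Take an admissible $\tau=d^\beta$ with $d\bar F(\tau)=O(d^{-\kappa})$ and $0<\kappa<1$.

\textbf{Step 1.} We describe the large entries. By $(\mathrm T_{m+1})$ there are $\eps_n\to0$ with $d\,(k\bar F(\eps_n\sqrt d))^{m+1}\to0$. Let $H'$ keep only the entries of $H$ of modulus above $\eps_n\sqrt d$. Let $R$ and $J$ be the sets of nonzero rows and nonzero columns of $H$, and fix an integer $K>1/\kappa$. By Markov's inequality and union bounds, whp
\begin{itemize}
\item $|R|,|J|\le d^{1-\kappa/2}$;
\item each row and each column of $H$ has at most $K$ nonzero entries;
\item each row of $H'$ has at most $m$ nonzero entries.
\end{itemize}
The matrix $\cV-L-H'$ vanishes outside the support of $H$, and its entries have modulus at most $\tau+\eps_n\sqrt d$. Thus whp
\begin{equation}\label{err}
\|\cV-L-H'\|\le K(\tau+\eps_n\sqrt d)=o(\sqrt k).
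\end{equation}

\textbf{Step 2.} We bound the contribution of the columns in $J$. Let $\delta_i^2=d/(d+\|He_i\|^2)$. By \eqref{hoef}, $\rho_i\le d/\|v_i\|^2\le(1+\op(1))\delta_i^2$ uniformly in $i$. Put
\[
\Delta=\diag(\delta_1,\dots,\delta_k)\,\Pi_J,\qquad Q=\Pi_{J^c},\qquad B=k^{-1/2}(\Pi_{R^c}L+H')\Delta .
\]
By \eqref{sub}, $\|\Pi_RL\Pi_J\|=\op(\sqrt k)$ and $\|L\Pi_J\|^2\le(1+\op(1))d$. Together with \eqref{err}, the first bound gives $\|k^{-1/2}\cV\Delta-B\|=\op(1)$.

The two summands of $B$ occupy disjoint rows. Applying the Cauchy--Schwarz inequality in each row of $H'$, we get for all unit vectors $z$
\[
k\|Bz\|^2\le\sum_{i\in J}\delta_i^2z_i^2\big((1+\op(1))d+m\|He_i\|^2\big)\le(m+\op(1))\,d .
\]
So $\|B\|^2\le mc+\op(1)\le\theta+\op(1)$, because $\xi\ge1+(m-1)c$. For $i\notin J$ we have $\delta_i=1$ and $v_i=Le_i$. Since $T\preceq k^{-1}\sum_i\rho_iv_iv_i^\top$, it follows that
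\[
T\preceq S_Q+BB^\top+\op(1)I .
\]

\textbf{Step 3.} Let $u$ be a unit eigenvector of $\Gamma$ for $\xi_{n,\ps}$. Then $\E\|\Pi_Ru\|^2\le k\bar F(\tau)\to0$. Using \eqref{sub} with $r_1\le1$, we obtain
\[
\|B^\top u\|\le\|B\|\,\|\Pi_Ru\|+k^{-1/2}\|\Pi_JL^\top\Pi_{R^c}u\|=\op(1).
\]
Hence the Gram matrix of $(B,\sqrt\theta\,u)$ has norm at most $\theta+\op(1)$. This means that
\[
BB^\top+\theta uu^\top\preceq(\theta+\op(1))\Pi_E ,
\]
where $E$ is spanned by $u$ and the columns of $B$. Note that $\dim E\le|J|+1$.

The pair $(E,Q)$ is a function of $H$ and $L\Pi_J$. Replace the columns of $L$ in $J$ by fresh independent copies. This leaves $S_Q$ unchanged, and the new matrix has the law of $L$ and is independent of $(E,Q)$. So Lemma \ref{le:out} applies and gives $\lambda_1(T+\theta uu^\top)\le x+\op(1)$. By \eqref{ost} with $\Pi=uu^\top$, also $\lambda_1(T^{1/2}\Gamma_\Pi T^{1/2})\le x+\op(1)$.

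The matrix $\Gamma-\Gamma_\Pi$ has at most $\ps$ positive eigenvalues, and at most $\ps-1$ if $\xi_{n,\ps}\le\xi$. Both claims now follow from \eqref{rep} and Weyl's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}(c)]
Fix $\delta\in(0,1/2)$ with $5\xi\nu mc\,\delta<\eps$. Say that observation $i$ is \emph{aligned with $j$} if $w_i/\sqrt d$ is within distance $\delta$ of $e_j$ or of $-e_j$. An observation is aligned with at most one $j$.

\textbf{Step 1.} We bound the probability of alignment from below. Call $j$ \emph{typical} if $\Gamma_{jj}-1\le2\tr(\Gamma-I)/d$. The right-hand side tends to $0$, and at least $d/2$ indices are typical. For typical $j$ write $V^{(n)}=V_je_j+V'$. For large $n$ we have $\E\|\Gamma^{1/2}V'\|^2\le\tr\Gamma\le2d$. So with probability at least $1/2$, independently of $V_j$,
\[
\|V'\|\le\|\Gamma^{1/2}V'\|\le2\sqrt d .
\]
If also $|V_j|>K\sqrt d$, then $V^{(n)}/|V_j|$ is within $2/K$ of $\pm e_j$, and $\|\Gamma^{1/2}V^{(n)}\|/|V_j|$ is within $2/K+o(1)$ of $1$. Hence there is a constant $K=K(\delta)$ such that, for large $n$,
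\begin{equation}\label{al}
\P(i\text{ is aligned with }j)\ge\tfrac12\bar F(K\sqrt d)\qquad\text{for all typical }j .
\end{equation}

\textbf{Step 2.} We find a subsequence along which an admissible $\tau$ exists and
\begin{equation}\label{heavy}
\liminf d^{1+1/m}\bar F(K\sqrt d)>0 .
\end{equation}
By \eqref{reg}, for every large $s$ there is an $n$ with $s/C\le d_n\le s$.

Suppose first that $(\mathrm T_{m'})$ holds for some $m'$, so that an admissible $\tau$ exists. Take $t_l\to\infty$ with $\inf_lt_l^{2+2/m}\bar F(t_l)>0$, and use $s=t_l^2/K^2$.

Otherwise, choose $\eta>0$ with $(2-4\eta)(1+1/m)>2+\eta$. There are $t_l\to\infty$ with $\bar F(t_l)\ge t_l^{-2-\eta}$. We have $\int_0^\infty t\bar F(t)\,dt<\infty$, whereas the integral of $1/(t\log t)$ over $[t_l^{1-2\eta},t_l^{1-\eta}]$ is a positive constant. So these intervals contain points $\tau_l$ with $\tau_l^2\log(\tau_l)\bar F(\tau_l)\to0$. Choose $g_l\to\infty$ with $g_l\le\log\tau_l$ and $g_l\tau_l^2\log(\tau_l)\bar F(\tau_l)\to0$, and use $s=g_l\tau_l^2\log\tau_l$. Along the resulting subsequence $\tau_l$ is admissible. Moreover $t_l^{2-4\eta}\le d\le t_l^2/K^2$ for large $l$, which gives \eqref{heavy}.

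We stay on this subsequence for the rest of the proof.

\textbf{Step 3.} Choose $\nu$ disjoint groups of $\lfloor d/(2\nu)\rfloor$ typical indices, and pair them with $\nu$ disjoint groups of $\lfloor k/\nu\rfloor$ observations. Within one pair, let $n_j$ count the observations aligned with $j$. By \eqref{al} and \eqref{heavy}, $\P(n_j\ge m)\ge\kappa/d$ for some $\kappa>0$. The $n_j$ are cell counts of a multinomial vector, so Mallows' inequality \cite{Ma} gives
\[
\P(n_j<m\text{ for all }j)\le\prod_j\P(n_j<m)\le(1-\kappa/d)^{\lfloor d/(2\nu)\rfloor}.
\]
This is bounded away from $1$, and different pairs are independent. Thus, on an event $\Omega_n$ with $\liminf\P(\Omega_n)>0$, there are distinct typical $j_1,\dots,j_\nu$ with at least $m$ observations aligned with each.

\textbf{Step 4.} Aligned observations do not belong to the set $\mathcal I$ in \eqref{low}, because for $i\in\mathcal I$ all coordinates of $w_i$ are $O(\tau)=o(\sqrt d)$. By \eqref{iso}, $\E\|\bar w\|^2=O(1)$. So whp every $i$ aligned with $j$ satisfies $(w_i-\bar w)(w_i-\bar w)^\top\succeq d(e_je_j^\top-4\delta I)$. Since $mc\ge\theta$, \eqref{low} gives on $\Omega_n$
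\[
T\succeq S_Q+\theta\sum_{l\le\nu}e_{j_l}e_{j_l}^\top-\big(4\nu mc\,\delta+\op(1)\big)I .
\]
Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at least $\xi$. Then $(\xi-1)\|\Pi e_j\|^2\le\Gamma_{jj}-1=o(1)$ for typical $j$. So the space $E$ spanned by the range of $\Pi$ and $e_{j_1},\dots,e_{j_\nu}$ has dimension $p_\xi+\nu$, and
\[
\Pi+\sum_{l\le\nu}e_{j_l}e_{j_l}^\top\succeq(1-o(1))\Pi_E .
\]
There are at most $d^\nu$ such spaces. By Lemma \ref{le:out}, $\lambda_{p_\xi+\nu}(T+\theta\Pi)\ge x-5\nu mc\,\delta$ on $\Omega_n$, up to an event of vanishing probability. Since $\Gamma\succeq\Gamma_\Pi$, \eqref{rep}, \eqref{ost} and the choice of $\delta$ finish the proof.
\end{proof}

\section{Proofs of Section \ref{s3}}\label{sB}

\subsection{Proof of Proposition \ref{pr:mp}}

Put $s=\sqrt y$, so that $a=(1-s)^2$ and $b=(1+s)^2$. Let $f$ be the density of $F_y$, and put $g(x)=xf(x)$ and $S(x)=\int_a^xg$. Then $g$ is the semicircle density on $[a,b]$, with center $1+y$. We link $u$ and $x$ by $u=F_y(x)$ and set
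\[
r(u)=\frac{x(u)}{\bar x(u)}=\frac{xu}{S(x)}\ge1 .
\]
Differentiation gives
\begin{equation}\label{Gp}
G_y'(u)=h(r(u))-2yu .
\end{equation}
For $y<1$, the classical formula $\int\log x\,dF_y=-1-y^{-1}(1-y)\log(1-y)$ shows that
\[
G_y(0)=(1-y)\Lambda(y)>0,\qquad \Lambda(y)=-y^{-1}\log(1-y)-1 .
\]
For $y=1$ the integral equals $-1$, and $G_1(0)=0$.

The function $r$ is nondecreasing (cf.\ \cite[Lemma 2.3]{BCF}). Indeed, if $Y\sim F_y$, then $\log Y$ has the log-concave density $g(e^z)$, and hence a log-concave distribution function $\Phi$. So $\Phi(z-t)/\Phi(z)$ is nondecreasing in $z$ for each $t\ge0$. Thus the law of $Y/x$ given $Y\le x$ is stochastically nonincreasing in $x$, and its mean is $1/r$.

Let $u_1=F_y(1+y)$.

\medskip\noindent\textbf{Step 1:} $u_1\le u<1$. Put $\mu=1-S(x)\in(0,1/2]$. On $[1+y,b]$ the density $g$ decreases, so $1-S$ is convex there. Comparison with the chord gives $x\le b-4s\mu$. For the same reason, the conditional mean of the semicircle law on $[x,b]$ is at most $(x+b)/2\le x_1:=b-2s\mu$. By Jensen's inequality,
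\begin{equation}\label{jen}
1-u=\int_x^b\frac{g(t)}t\,dt\ge\frac\mu{x_1}.
\end{equation}
Next, $x-(b-1)S(x)\le b-4s\mu-(b-1)(1-\mu)=1-(1-a)\mu$, and the last expression is positive. Therefore
\begin{align*}
u\big(x-(b-1)S(x)\big)&\le\Big(1-\frac\mu{x_1}\Big)\big(1-(1-a)\mu\big)\\
&=S(x)-\frac{\mu s^2}{x_1}\big(2-s^2-\mu(3-2s)\big)\le S(x),
\end{align*}
where we used $2-s^2\ge3/2-s\ge\mu(3-2s)$. Dividing by $S(x)$ gives
\[
r(u)\le1+(2s+s^2)u\le(1+s\sqrt u)^2 .
\]
By \eqref{hv} and \eqref{Gp}, $G_y'<0$ on $[u_1,1)$. Since $G_y(1)=0$, we get $G_y>0$ there.

\medskip\noindent\textbf{Step 2:} $4/9\le u\le u_1$. We first show that
\begin{equation}\label{mid}
h(r(u_1))<y(u_1+4/9).
\end{equation}
We have $r(u_1)=2(1+y)u_1\ge1$, and \eqref{jen} gives $u_1\le u_2:=1-1/(2(1+s+s^2))$. The function
\[
\psi(v)=h(2(1+y)v)-y(v+4/9)
\]
is convex and negative at $v=1/(2(1+y))$. So it suffices to show that $\psi(u_2)<0$. From $(1+s+s^2)^{-1}\le1-2s/3$ we obtain
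\[
u_2\ge\frac12+\frac s3,\qquad 2(1+y)u_2=1+2s^2+\frac s{1+s+s^2}\le1+s+\frac43s^2 .
\]
Since $h(1+z)\le z^2/(2+z)$ for $z\ge0$, it follows that
\[
\frac{\psi(u_2)}y\le\frac{(1+4s/3)^2}{2+s+4s^2/3}-\frac{17}{18}-\frac s3
=-\frac{5+(1-s)(43-14s-24s^2)}{54\,(2+s+4s^2/3)}<0 .
\]
This proves \eqref{mid}. By \eqref{Gp} and the monotonicity of $r$,
\[
G_y(u)\ge G_y(u_1)+(u_1-u)\big(y(u_1+u)-h(r(u_1))\big)\ge G_y(u_1)>0 .
\]

\medskip\noindent\textbf{Step 3:} $0<u\le4/9$. By \eqref{Gp},
\begin{equation}\label{G0}
G_y(u)=G_y(0)+\int_0^uh(r(v))\,dv-yu^2 .
\end{equation}
The function $\Lambda$ increases, and $\Lambda(6/7)=\frac76\log7-1>5/4$. The function $G_y(0)/y=1-\sum_{j\ge1}y^{j-1}/(j(j+1))$ decreases in $y$. So for $y\le6/7$ we have $G_y(0)/y>5/24>(4/9)^2$, and \eqref{G0} is positive.

Let $y>6/7$ and put $\delta=(1-s)/s$. On $(a,b)$ we have
\[
2g'(x)-f(x)\le\frac a{2\pi yx}\sqrt{\frac{b-x}{x-a}} .
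\]
The integral of the right-hand side over $(a,b)$ is $(\sqrt{ab}-a)/(2y)=\delta$. Hence $2g\le F_y+\delta$. So the function $x(F_y(x)+\delta)-3S(x)$ is nondecreasing, and it is nonnegative at $a$. This means that
\[
r(v)\ge\frac{3v}{v+\delta},\qquad 0<v\le1 .
\]
For $v>4\delta$ we get $h(r(v))\ge h(12/5)>1/2$. Thus the integral in \eqref{G0} is at least $u/2-2\delta$. Moreover $G_y(0)\ge2\delta$. This is trivial for $y=1$, and for $y<1$ it follows from $G_y(0)=\delta s(1+s)\Lambda(y)\ge\frac{12}7\cdot\frac54\,\delta$. Therefore $G_y(u)\ge u/2-u^2>0$.\qed

\subsection{Proofs of the consistency results}

Rescaling the eigenvalues changes $\IC_\gamma$ by a constant, so we work with the $\ell_i$. Put
\[
\bar\ell_j=\frac1{N-1-j}\sum_{i=j+1}^{N-1}\ell_i,\qquad r_j=\frac{\ell_j}{\bar\ell_j}\ge1 .
\]
Note that $\bar\ell_j$ is nonincreasing in $j$. As in \cite{BCF}, small candidates are compared through the increments
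\begin{equation}\label{inc}
\IC_\gamma(j)-\IC_\gamma(j-1)=\frac{2\gamma(N-j)}M-h_{N-j}(r_j),\qquad h_l(r)=l\log\Big(1+\frac{r-1}l\Big)-\log r .
\end{equation}
On $[1,\infty)$ the function $h_l$ is nondecreasing, and
\begin{equation}\label{hl}
h(r)-(r-1)^2/(2l)\le h_l(r)\le h(r).
\end{equation}

\begin{lemma}\label{le:sel}
Let $\ell_1\ge\dots\ge\ell_{N-1}\ge0$ satisfy the conclusions of Theorem \ref{th:bulk}(a),(b) and $\sum_{i>\ps}\ell_i\le N(1+\op(1))$, where $\ps=o(N)$. Assume \eqref{cand} and fix $\eps,\eta>0$. Then whp the following statements hold.
\begin{enumerate}[(a)]
\item $\AIC(j)>\AIC(\ps)$ for all $\eta N\le j\le q_n$.
\item If $p\in\{\ps,\ps+1\}$ and $\ell_p\ge x^*+\eps$, then the $\AIC$ decreases strictly on $\{0,\dots,p\}$.
\item If $p\in\{\ps,\ps+1\}$ and $\ell_p\le x^*-\eps$, then $\AIC(j)>\AIC(p-1)$ for all $p\le j\le q_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The empirical quantile function of $\ell_{\ps+1},\dots,\ell_{N-1}$ converges to $x(\cdot)$ locally uniformly on $(0,1)$, in probability. By the bound on the sum and Scheff\'e's lemma, it also converges in $L^1$. So for each $\eta'>0$, uniformly in $\ps\le j\le(1-\eta')N$,
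\begin{equation}\label{quant}
\bar\ell_j=\bar x(1-j/N)+\op(1),\qquad\frac1N\sum_{i=\ps+1}^j\log\ell_i=\int_{1-j/N}^1\log x(v)\,dv+\op(1).
\end{equation}

(a) By \eqref{quant}, uniformly in $\eta N\le j\le(1-\eta')N$,
\[
\big(\AIC(j)-\AIC(\ps)\big)/N=G_y(1-j/N)+\op(1).
\]
By Proposition \ref{pr:mp}, $G_y$ has a positive minimum on $[\eta',1-\eta]$. This settles the case $c=1$. If $c\ne1$, choose $\eta'$ with $y\eta'^2<G_y(0)$. For $j>(1-\eta')N$, the concavity of the logarithm and Theorem \ref{th:bulk}(b) give
\[
\frac{\AIC(j)-\AIC(\ps)}N\ge\frac1N\sum_{i=\ps+1}^{N-1}\log\ell_i+y(1-\eta'^2)-\op(1)\ge G_y(0)-y\eta'^2-\op(1),
\]
uniformly in $j$.

(b) For $j\le p$ we have $\bar\ell_j\le\bar\ell_p+p\,\ell_j/(N-1-p)$, and $\bar\ell_p=1+\op(1)$ by \eqref{quant}. So $r_j\ge x^*+\eps/2$ for all $1\le j\le p$. Since $h(x^*+\eps/2)>2y$, \eqref{hl} shows that the increments \eqref{inc} are negative.

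(c) We may assume $x^*-\eps>1$. Choose $\eta_0>0$ so small that
\[
r_0:=\frac{x^*-\eps/2}{\bar x(1-\eta_0)}\qquad\text{satisfies}\qquad h(r_0)<2y(1-\eta_0).
\]
For $p\le j\le\eta_0N$, \eqref{quant} gives $r_j\le\ell_p/\bar\ell_{\lfloor\eta_0N\rfloor}\le r_0$. So these increments are positive, and in particular $\AIC(\ps)\ge\AIC(p-1)$. For larger $j$ use (a) with $\eta=\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:aic}]
Lemma \ref{le:sel} applies by Theorem \ref{th:bulk}. We have $\ell_i=d\hl_i/(\max(c,1)+o(1))$. For $\xi>1+\sqrt c$, the difference $\varphi_c(\xi)/\max(c,1)-x^*$ has the sign of $\xi-\xi_c^*$.

(a) Let $m=m_c-1$, so that $1+(m-1)c<\xi_c^*$. Apply Theorem \ref{th:edge}(a) with $\xi$ slightly above $\xi^*_c$, and Theorem \ref{th:edge}(b) with $\xi$ slightly below $\xi_c^*$. For some $\eps>0$ we obtain whp $\ell_\ps\ge x^*+\eps$ and $\ell_{\ps+1}\le x^*-\eps$. By Lemma \ref{le:sel}(b),(c), $\hp=\ps$ whp.

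(b) Since $c$ is not exceptional, we can choose $\xi\in(\xi_c^*,1+(m_c-1)c]$. Under \eqref{gap} we take $\xi<\liminf_n\xi_{n,\ps}$ and $\nu=1$. If $\ps$ is bounded, we take $\nu>\sup_n p_n^*$. In both cases $p_\xi+\nu\ge\ps+1$ for large $n$. By Theorem \ref{th:edge}(c) with $m=m_c$, we have $\limsup_n\P(\ell_{\ps+1}\ge x^*+\eps)>0$ for some $\eps>0$. Now use Lemma \ref{le:sel}(b) with $p=\ps+1$.

(c) Apply the second part of Theorem \ref{th:edge}(b) with $m=m_c-1$ and $\xi$ slightly below $\xi_c^*$. It gives $\ell_\ps\le x^*-\eps$ whp for some $\eps>0$. Now use Lemma \ref{le:sel}(c) with $p=\ps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co}]
Put $\rho_i=1$, $w_i=v_i$ and $\ell_i=(N/d)\lambda_i(\Gamma^{1/2}T\Gamma^{1/2})$. The proofs of Theorem \ref{th:bulk}(a),(b) and Theorem \ref{th:edge}(a) use the bound on the sum of the spikes only through $\ps=o(d)$ and the first two claims of Lemma \ref{le:w}. These claims are now trivial, so the proofs remain valid. In particular $\ell_\ps\ge x^*+\eps$ whp for some $\eps>0$.

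By Weyl's inequality $\ell_{\ps+i}\le(N/d)\lambda_i(T)$, whence $\sum_{i>\ps}\ell_i\le N(1+\op(1))$. Under a finite fourth moment $\|\cV\|^2/k\to(1+\sqrt c)^2$ by \cite{YBK}. So $\ell_{\ps+1}\le(1+\sqrt y)^2+\op(1)$, and $(1+\sqrt y)^2<x^*$. Lemma \ref{le:sel}(b),(c) gives the claim.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex}]
Take the three indices $i\le k$ with the smallest values of $|\cV_{1i}|$. These values are $\op(1)$, and the choice is independent of the other rows of $\cV$. So the Gram matrix of the three angles tends to the identity in probability. By interlacing,
\[
\hl_2\ge\lambda_3\Big(\frac1k\sum_i\Theta_i\Theta_i^\top\Big)\ge\frac{1-\op(1)}k .
\]
On the other hand, $\hl_1\ge e_1^\top\widehat\Sigma^{(n)}e_1$ gives
\[
\sum_{i\ge2}\hl_i\le\frac1k\sum_i\big(1-(e_1^\top\Theta_i)^2\big)=\mu_\beta+\op(1),\qquad\mu_\beta=\E\frac1{1+\beta V_1^2}.
\]
Thus $r_2\ge\min(c,1)/\mu_\beta-\op(1)$. Since $\mu_\beta\to0$ as $\beta\to\infty$, we have $\min(c,1)/\mu_\beta>x^*$ for large $\beta$. Then \eqref{inc} with $\gamma=1$ and $j=2$ is negative whp.
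\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bic}]
The penalty term in \eqref{inc} is now $(N-j)\log(M)/M$. For $\ps<j\le N/2$ it is at least $(y/2-o(1))\log d$. For these $j$, Theorem \ref{th:bulk}(c) and \eqref{quant} give
\[
h_{N-j}(r_j)\le r_j\le\ell_{\ps+1}/\bar\ell_{\lfloor N/2\rfloor}=\op(\log d).
\]
So whp all these increments are positive. For $N/2<j\le q_n$, whp
\[
\BIC(j)-\BIC(\ps)\ge\AIC(j)-\AIC(\ps)>0
\]
by Lemma \ref{le:sel}(a). Hence $\hp\le\ps$ whp.

For $j\le\ps$ the penalty term in \eqref{inc} is $(y+o(1))\log d$. Also $N/d\to y/\min(c,1)$.

In case (a), Theorem \ref{th:bulk}(c) gives $\ell_\ps\ge(y+2\eps)\log d$ whp for some $\eps>0$. Since $\bar\ell_j\le N/(N-1)$, we get $r_j\ge(y+\eps)\log d$ for all $1\le j\le\ps$. By the monotonicity of $h_{N-j}$ and \eqref{hl}, these increments are negative. So $\hp=\ps$ whp.

In case (b), Theorem \ref{th:bulk}(c) and $\bar\ell_\ps=1+\op(1)$ give $r_\ps\le(y-\eps)\log d$ whp for some $\eps>0$. So $\BIC(\ps)>\BIC(\ps-1)$, and $\hp<\ps$ whp.
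\end{proof}

\end{document}
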